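\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zd}{\mathcal{Z}^{\diamond}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\WMin}{WMin}

\title{A short convergence proof for an outcome space algorithm\\
in pseudoconvex semivectorial bilevel optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the convergence theorem of Thang, Hoang
and Dung for pseudoconvex semivectorial bilevel problems, after a necessary
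correction of its statement. The original proof uses two properties that do
not follow from its assumptions: continuity of a value function, and an
estimate for the upper bounds. Two examples show that the algorithm can run
forever if either property is missing, so the theorem is false as printed.
With both properties stated as hypotheses, the full conclusion follows from
the usual covering invariant and one comparison of upper limits. The same two
facts show, with neither property, that the lower bounds of an infinite run
converge to the optimal value, and that a tolerance on the lower level makes
the algorithm finite.
\end{abstract}

\section{Introduction}

Bilevel optimization, whose mathematical programming form goes back to Bracken
and McGill \cite{BM}, deals with problems in which a feasible point must solve
a second optimization problem. When that second problem has several
objectives, the model is called semivectorial. It includes optimization over
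the weakly efficient set, which is nonconvex even for linear data.

Since there are often few objectives, many exact methods work in outcome
space, such as those of Benson \cite{Benson} and Thang et al.\ \cite{T20}. The
latter builds on the monotonic optimization of Tuy \cite{Tuy}. In this line,
Thang, Hoang and Dung \cite{THD} proposed a branch-and-bound algorithm for
pseudoconvex objectives at both levels, with subproblems solved by the
neurodynamic model of \cite{Liu}. Their main result
\cite[Theorem 5.5]{THD} says that if the problem has a solution, then for every
$\varepsilon>0$ the algorithm stops with an $\varepsilon$-optimal one. The
proof rests on four lemmas involving volumes, distances between sets and
nested sequences of vertices.

The central step for any method of this kind is to show that selected vertices
come close to their projections on the boundary. Two groups of arguments are
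in use. The first shows that the cuts remove disjoint boxes from a bounded
region \cite{T20,THD}; the shortest version we know is due to Rashwan
\cite[Theorem 1]{Rashwan}. It uses that every vertex above the projection is
cut, whereas the algorithm of \cite{THD} cuts only the selected vertex. The
second group works on the search tree, either by extracting an infinite branch
\cite{HT,Tuy} or by bounding the number of nodes \cite[Section 4.2]{Rashwan}.

This paper starts from the observation behind the second group: a cut creates
boundedly many vertices, each by lowering one coordinate. We then need no
branch, node count or volume. It is enough to compare the coordinate sum of a
selected vertex with that of its parent and take upper limits
(Lemma~\ref{lem:step}). The only other ingredient is the standard covering
invariant of polyblock methods (Lemma~\ref{lem:cover}). No result of
\cite{THD} is assumed.

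We do not prove the printed statement, because it is false. Its proof uses two
further properties, called (U) and (C) below, and neither can be dropped. We
prove its whole conclusion under these two, and then show what holds without
them. The failures concern the upper bounds, a difficulty known for spatial
branch-and-bound \cite{KSS} and for polyblock methods \cite{Rashwan}.

Section 2 states the problem and Section 3 moves it to outcome space.
Section 4 recalls the algorithm. Convergence is proved in Section 5, the two
counterexamples are given in Section 6, and the last section concludes.

\section{Preliminaries}

\subsection{Notations and definitions}

For vectors, $a\le b$ and $a<b$ mean that the inequality holds in every
coordinate. We write $e^i$ for the unit vectors and $e=(1,\dots,1)$. For
$Q\subset\R^p$, the set $\WMin Q$ consists of those $q\in Q$ for which no
$q'\in Q$ satisfies $q'<q$. A minimum over the empty set is $+\infty$.

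\subsection{Problem formulation}

Let $X=\{x\in\R^n\mid s(x)\le0\}$ and $f:\R^n\to\R^p$, and let
$X_{WE}=\{x\in X\mid f(x)\in\WMin f(X)\}$ be the weakly efficient set. The
problem is
\begin{equation}\tag{BP}
\min\{h(x,y)\mid (x,y)\in\G,\ x\in X_{WE}\},
\end{equation}
where $\G=\{(x,y)\mid x\in X,\ y\ge0,\ g(x,y)\le0\}$. In \cite{THD}, the set
$X$ is nonempty, bounded and convex, $h$ is continuous, $f,g,s$ are
continuously differentiable, $h,f$ are pseudoconvex and regular, $g,s$ are
quasiconvex, and all dimensions are at least two. The set $\G$ is taken to be
compact \cite[Section 4.4]{THD}. Of all this we use only that
\begin{center}
$X\ne\emptyset$ and $\G$ are compact, and $f$ and $h$ are continuous.
\end{center}
Generalized convexity serves to make the subproblems tractable. As in
\cite{THD}, they are supposed to be solved exactly.

\section{The problem in outcome space}

Put $\Z=f(X)$ and $m_i=\min_{x\in X}f_i(x)$, and fix $M$ with $f(x)\le M$ on
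$X$. The set
\[
\Zd=\{z\in\R^p\mid f(x)\le z\le M\text{ for some }x\in X\}\subset[m,M]
\]
is compact. So is
\[
\W=\WMin\Zd=\{z\in\Zd\mid\text{no }x\in X\text{ has }f(x)<z\},
\]
which arises from $\Zd$ by removing an open set. For $z\in\Zd$ consider
\begin{equation}\tag*{$MP(z)$}
\varphi(z)=\min\{h(x,y)\mid(x,y)\in\G,\ f(x)\le z\}.
\end{equation}
This minimum is attained whenever the problem is feasible, and $z\le z'$
implies $\varphi(z)\ge\varphi(z')$. The outcome space problem is
\begin{equation}\tag{OP}
\varphi^*=\min\{\varphi(z)\mid z\in\W\}.
\end{equation}
We say that it has a solution if this minimum is finite and attained.

If $z\in\W$, every feasible pair of $MP(z)$ is feasible for (BP), because
$f(x')<f(x)\le z$ is impossible for $x'\in X$. Conversely, a feasible pair
$(x,y)$ of (BP) satisfies
\begin{equation}\label{eq:feas}
f(x)\in\WMin\Z\subset\W,\qquad \varphi^*\le\varphi(f(x))\le h(x,y).
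\end{equation}
Thus (BP) and (OP) have the same optimal value.

\begin{definition}\label{def:eps}
A feasible pair $(x^*,y^*)$ of (BP) and its outcome $z^*=f(x^*)$ are
\emph{$\varepsilon$-optimal} if
$h(x^*,y^*)\le\beta+\varepsilon(1+|\beta|)$ for some real number
$\beta\le\varphi^*$.
\end{definition}

In \cite{THD}, a point $z^*\in\WMin\Z$ is only required to satisfy
$\alpha^*-\varphi(z^*)<\varepsilon(1+|\varphi(z^*)|)$ for some upper bound
$\alpha^*$ of $\varphi^*$. By \eqref{eq:feas} our $z^*$ does so with
$\alpha^*=\varphi(z^*)$, so Definition~\ref{def:eps} is the stronger one.

\section{The branch-and-bound scheme}

\subsection{Projections and cuts}

Fix a direction $d>0$. For $v\in\Zd$ let
\begin{equation}\label{eq:proj}
\tau(v)=\max_{x\in X}\ \min_{1\le i\le p}\frac{v_i-f_i(x)}{d_i}\ \ge0,
\qquad w(v)=v-\tau(v)d .
\end{equation}
This is Problem $(P^2(v))$ of \cite{THD} with the sign reversed. A maximizer
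$x$ satisfies $f(x)\le w(v)\le v$, and by maximality no $x'\in X$ has
$f(x')<w(v)$. Hence $w(v)\in\W$. The \emph{children} of $v$ are the points
\[
v-\tau(v)d_ie^i,\qquad i=1,\dots,p.
\]
The $i$th child is $v$ with its $i$th coordinate replaced by that of $w(v)$.
It lies between $w(v)$ and $v$, and therefore in $\Zd$.

\subsection{The description of the algorithm}

The points $z^i=M-(M_i-m_i)e^i$ belong to $\W$. Put
$\alpha_0=\min_i\varphi(z^i)$. If $z\in\Zd$ and $z_i=m_i$, then $z\le z^i$, so
$\varphi(z)\ge\alpha_0$. This observation, also used in
\cite[Lemma 5.2]{THD}, can be written as
\begin{equation}\label{eq:border}
z\in\Zd,\quad\varphi(z)<\alpha_0\quad\Longrightarrow\quad z>m .
\end{equation}

The algorithm keeps an \emph{incumbent}, which is a feasible pair of (BP). The
first one solves a problem $MP(z^i)$ of value $\alpha_0$; there is none if
$\alpha_0=+\infty$. Starting from $V=\{M\}$, iteration $k=1,2,\dots$ runs as
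follows, with all ties broken arbitrarily.

\begin{enumerate}
\item[\textbf{1.}] For each $v\in V$, solve $MP(v)$. Delete $v$ if the problem
is infeasible, or if the solution $(x,y)$ found has $f_i(x)=m_i$ for some $i$.
\item[\textbf{2.}] Put $\beta_k=\min_{v\in V}\varphi(v)$. Stop if
$V=\emptyset$. Otherwise select $v^k\in V$ with $\varphi(v^k)=\beta_k$, and
compute $\tau_k=\tau(v^k)$, $w^k=w(v^k)$ and a maximizer $x^k$ in
\eqref{eq:proj}.
\item[\textbf{3.}] Keep the incumbent or replace it by a better feasible pair
of (BP). Let $\alpha_k$ be its value, or $+\infty$ if there is none.
\item[\textbf{4.}] Stop if $\alpha_k-\beta_k\le\varepsilon(1+|\beta_k|)$.
\item[\textbf{5.}] Remove $v^k$ from $V$, and insert its $i$th child for every
$i$ with $w^k_i\ne m_i$.
\end{enumerate}

On stopping, the algorithm returns the incumbent. This is Algorithm
\emph{Solve} (BP) of \cite{THD}, with the case $V=\emptyset$ made explicit and
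with any rule allowed in Step 3.

\subsection{Determining the upper bounds}

The \emph{printed rule} for Step 3 acts only if $w^k=f(x^k)$ and $w^k>m$. It
then tries a pair $(x^k,y^k)\in\G$, if one exists. The convergence proof in
\cite{THD} relies on the following two properties.

\medskip
\noindent\textbf{(U)} $\alpha_k\le\varphi(w^k)$ at every iteration.

\noindent\textbf{(C)} $\varphi$ is finite and continuous on $\Zd$.
\medskip

Property (C) is asserted at the start of the proof of \cite[Lemma 5.4]{THD}.
That proof also takes $f(x^k)=w^k$ whenever $w^k>m$, and the proof of
\cite[Theorem 5.5]{THD} takes $\alpha_k=h(x^k,y^k)=\varphi(f(x^k))$. These
identities give (U) when $w^k>m$, and \eqref{eq:border} gives it otherwise.

Property (U) places no restriction on the problem. Since $w^k\in\W$, it is
guaranteed by the \emph{corrected rule}: solve $MP(w^k)$, and accept its
solution if it improves on the incumbent.

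\section{The convergence of the algorithm}

Both lemmas hold for every rule in Step 3, and use neither (U) nor (C).

\begin{lemma}\label{lem:cover}
At every iteration, $\min\{\alpha_0,\beta_k\}\le\varphi^*$.
\end{lemma}

\begin{proof}
Let $z\in\W$ with $\varphi(z)<\alpha_0$. It suffices to show that $V$ always
contains some $v\ge z$, for then $\beta_k\le\varphi(z)$. Initially $v=M$
serves.

Step 1 keeps such a $v$. Indeed, $\varphi(v)\le\varphi(z)<\alpha_0$, so $MP(v)$
is feasible. Each of its solutions has
$\varphi(f(x))\le h(x,y)<\alpha_0$, whence $f(x)>m$ by \eqref{eq:border}.

Suppose that Step 5 removes $v=v^k$. Since $z\in\W$, we cannot have $w^k<z$,
so $w^k_i\ge z_i$ for some $i$. The $i$th child is then $\ge z$, and it is
inserted because $z_i>m_i$ by \eqref{eq:border}.
\end{proof}

\begin{lemma}\label{lem:step}
If the algorithm does not stop, then $\liminf_{k\to\infty}\tau_k=0$.
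\end{lemma}

\begin{proof}
The numbers $\sigma_k=\sum_iv^k_i/d_i$ are bounded, so $L=\limsup_k\sigma_k$
is finite. For $k\ge2$, let $\pi(k)<k$ be the last earlier iteration that
inserted $v^k$. An iteration inserts at most $p$ vertices, and a vertex is
removed once it is selected. So $\pi$ takes each value at most $p$ times, and
$\pi(k)\to\infty$. As $v^k$ is a child of $v^{\pi(k)}$,
\[
\sigma_{\pi(k)}=\sigma_k+\tau_{\pi(k)} .
\]
Taking upper limits gives $L\ge L+\liminf_k\tau_k$. Since $\tau_k\ge0$, the
claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that {\rm(OP)} has a solution, and let $\varepsilon>0$. Whenever the
algorithm stops, it returns an $\varepsilon$-optimal solution. If {\rm(U)} and
{\rm(C)} hold, it stops after finitely many iterations.
\end{theorem}

\begin{proof}
Suppose that it stops at iteration $k$. If $\alpha_0\le\varphi^*$, the
incumbent exists and is optimal. Otherwise $\beta_k\le\varphi^*$ by
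Lemma~\ref{lem:cover}. The stop then occurred in Step 4, whose test is
Definition~\ref{def:eps} with $\beta=\beta_k$.

Suppose that (U) and (C) hold and that it never stops. Then, for all $k$,
\[
\varphi(w^k)-\varphi(v^k)\ge\alpha_k-\beta_k>\varepsilon .
\]
But $\varphi$ is uniformly continuous on the compact set $\Zd$, and
$\|v^k-w^k\|=\tau_k\|d\|$ takes arbitrarily small values by
Lemma~\ref{lem:step}. This is a contradiction.
\end{proof}

This completes the proof of the convergence theorem. The same lemmas also
describe what happens when (U) or (C) is not available. Part (iii) below
allows a tolerance at the lower level, as is done for scalar bilevel problems
in \cite{MLB}.

\begin{theorem}\label{thm:general}
Suppose that {\rm(OP)} has a solution, let $\varepsilon>0$, and use any rule
in Step 3.
\begin{enumerate}
\item[\rm(i)] If the algorithm does not stop, then $\beta_k\to\varphi^*$.
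\item[\rm(ii)] It stops if {\rm(U)} holds and the restriction of $\varphi$ to
$\W$ is upper semicontinuous at every solution of {\rm(OP)}.
\item[\rm(iii)] Fix $\delta>0$ and add, after Step 4, the instruction to stop
if $\tau_k\le\delta$. Then the algorithm always stops. If it does so at the
new test, every solution $(\xi,\eta)\in\G$ of $MP(v^k)$ satisfies
$h(\xi,\eta)\le\varphi^*$, and no $x\in X$ has $f(x)<f(\xi)-\delta d$.
\end{enumerate}
\end{theorem}

\begin{proof}
If the test in Step 4 fails, then $\beta_k<\alpha_k\le\alpha_0$, so
$\beta_k\le\varphi^*$ by Lemma~\ref{lem:cover}.

(i) The sequence $\beta_k$ is nondecreasing, since children lie below their
parent. Let $(\xi^k,\eta^k)$ solve $MP(v^k)$. By Lemma~\ref{lem:step} and
compactness, there is a subsequence along which $\tau_k\to0$,
$w^k\to\bar z\in\W$ and $(\xi^k,\eta^k)\to(\bar\xi,\bar\eta)\in\G$. Along it
$v^k\to\bar z$ as well, so $f(\bar\xi)\le\bar z$ and
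\[
\varphi^*\le\varphi(\bar z)\le h(\bar\xi,\bar\eta)=\lim_k\beta_k\le\varphi^* .
\]

(ii) If it does not stop, the point $\bar z$ above solves (OP). Along the same
subsequence,
$\limsup\alpha_k\le\limsup\varphi(w^k)\le\varphi(\bar z)=\lim\beta_k$. This
contradicts $\alpha_k-\beta_k>\varepsilon$.

(iii) Termination follows from Lemma~\ref{lem:step}. At the new test,
$h(\xi,\eta)=\beta_k\le\varphi^*$ and
$f(\xi)-\delta d\le v^k-\tau_kd=w^k\in\W$.
\end{proof}

\begin{remark}
The semicontinuity in (ii) holds, for instance, if $\G=X\times Y$, $X$ is
convex and every $f_i$ is strictly convex. For $z\in\W$ there is then only one
$x(z)\in X$ with $f(x(z))\le z$, since the midpoint of two such points would
have $f<z$. By uniqueness and compactness, $x(\cdot)$ is continuous on $\W$.
Hence so is $\varphi(z)=\min_{y\in Y}h(x(z),y)$.
\end{remark}

\section{Counterexamples}

Each example satisfies all the assumptions of \cite{THD} listed in Section 2.2,
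and refutes \cite[Theorem 5.5]{THD} as printed, however ties are broken. In
both, $y\in\R^2$ and $g(x,y)=y-e$. Thus $\G=X\times[0,1]^2$, and $\varphi$ is
finite on $\Zd$. As prescribed in \cite[Section 3]{THD}, $M_i$ is the maximum
of $f_i$ on the simplex
\[
\Delta=\Big\{x\ \Big|\ x_j\ge\min_{x'\in X}x'_j\text{ for all }j,\quad
\langle e,x\rangle\le\max_{x'\in X}\langle e,x'\rangle\Big\}.
\]

\begin{example}[Property (U) cannot be dropped]
Take the printed rule, $d=e$, $X=[0,1]\times\{0\}$ and
\[
f(x)=(x_1,\ 1-x_1,\ x_1+\sqrt2\,x_2),\qquad h(x,y)=(x_1-\tfrac12)^2 .
\]
Then $X_{WE}=X$, $m=0$ and $M=(1,1,\sqrt2)$. For $z\in\Zd$, the constraint
$f(x)\le z$ reads $1-z_2\le x_1\le\min\{z_1,z_3\}$, so
\[
\varphi(z)=\big(\max\{0,\ \tfrac12-z_1,\ \tfrac12-z_2,\ \tfrac12-z_3\}\big)^2 .
\]
Hence (C) holds, $\varphi^*=0$ is attained and $\alpha_0=\frac14$. By
Lemma~\ref{lem:cover}, $\beta_k=0$ at every iteration.

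To $v\in\Zd$ attach the pair $(A,B)=(v_1+v_2-1,\ v_2+v_3-1)$. The maximum in
\eqref{eq:proj} is attained at $x_1=\frac12(1+\min\{v_1,v_3\}-v_2)\in[0,1]$ and
equals $\tau=\frac12\min\{A,B\}$. The three children have the pairs
\[
(A-\tau,\,B),\qquad(A-\tau,\,B-\tau),\qquad(A,\,B-\tau).
\]
Whether $\tau=A/2$ or $\tau=B/2$, each is the image of $(A,B)$ under an
invertible rational matrix. The pair of $M$ is $(1,\sqrt2)$. So $A$ and $B$
are linearly independent over $\mathbb{Q}$ at every vertex, and in particular
$v^k_1\ne v^k_3$.

It follows that $w^k_1\ne w^k_3$. Since $f_1=f_3$ on $X$, the test
$w^k=f(x^k)$ never succeeds, and $\alpha_k=\frac14$ for all $k$. For
$\varepsilon<\frac14$ the algorithm does not stop.
\end{example}

\begin{example}[Property (C) cannot be dropped]
Take the printed or the corrected rule, and any $d>0$. For a Euclidean unit
vector $a<0$ in $\R^2$, to be chosen below, let
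\[
X=\{(u,r)\in\R^2\times[0,\tfrac12]\mid\|u-ra\|\le1-r\},\qquad
f(u,r)=u,\qquad h(u,r,y)=-r .
\]
The set $X$ is compact and convex. It is described by the convex, continuously
differentiable functions $s_1=s_2=\operatorname{dist}(\cdot,X)^2$. On $X$ we
have $\|u\|\le\|ra\|+\|u-ra\|\le1$, and the slice $r=0$ shows that $\Z$ is the
whole unit disc. The equality case of the triangle inequality gives
\begin{equation}\label{eq:cone}
(u,r)\in X,\quad\|u\|=1,\quad r>0\quad\Longrightarrow\quad u=a .
\end{equation}
Since $a\in\W$ and $(a,\frac12)\in X$, the point $a$ solves (OP), and
$\varphi^*=-\frac12=\min_{\G}h$.

The coordinatewise minimum of $X$ is $(-1,-1,0)$. As $a_1+a_2<-1$,
\[
\max_{x\in X}\langle e,x\rangle
=\max_{0\le r\le1/2}\big(r(a_1+a_2+1)+(1-r)\sqrt2\big)=\sqrt2 .
\]
Thus $m=-e$ and $M=(1+\sqrt2)e$. Neither $M$ nor the map $w(\cdot)$ depends on
$a$. Let $D$ consist of the points $w(v)$, where $v$ runs through $M$, its
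children, their children, and so on. This set is countable and independent of
$a$. We can therefore choose $a$ so that $a_1\ne w_1$ and $a_2\ne w_2$ for all
$w\in D$.

Every incumbent is weakly efficient, so it has $\|u\|=1$. It also satisfies
$u\le z^i$ for some $i$, or $u\le w$ for some $w\in D$. Suppose that it has
$r>0$, so that $u=a$ by \eqref{eq:cone}. The case $a\le z^i$ is impossible
because $a_i>-1$. The case $a\le w$ gives $a<w$ by the choice of $a$, contrary
to $w\in\W$.

So every incumbent has $r=0$, and $\alpha_k=0$ for all $k\ge0$.
Lemma~\ref{lem:cover} now gives $\beta_k=-\frac12$ at every iteration. For
$\varepsilon<\frac13$ the algorithm does not stop, although (U) holds under
the corrected rule.
\end{example}

\section{Conclusion}

The convergence of the algorithm of \cite{THD} rests on two facts: the
vertices keep covering every weakly nondominated outcome that improves on the
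initial bound, and a cut lowers a bounded coordinate sum by exactly the step
length. They give finite termination at an $\varepsilon$-optimal solution
under the two properties used in the original proof. Neither property can be
omitted. The first is secured by solving one more subproblem per iteration.
The second can be weakened to semicontinuity at the optimal outcomes, and both
can be avoided by accepting a tolerance at the lower level.

\end{document}
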